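# Reliability of CKA under Optimal Training: Weight Decay Can Select Any Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Centered Kernel Alignment (CKA) can be manipulated without changing what a network computes. Known manipulations act on the weights or on the training objective, so one may hope that CKA is reliable for networks obtained by ordinary regularized training. Recent results for linear and shallow networks support this hope. We prove that it fails for ReLU networks of every depth. Suppose that the data are constant along three input directions and that there are at least two outputs. Given any two networks $f$ and $g$, one can add finitely many near-duplicates of a single example to data labelled by $f$ so that, under small weight decay, *every* global minimizer predicts like $f$ and has the representational geometry of $g$ in *every* hidden layer, to any prescribed accuracy. The same examples work for any amount of clean data and all sufficiently large widths. Hence any feasible CKA map can be made the reproducible outcome of optimal training, and nonlinear CKA and Procrustes distance will confirm it. The proof rests on a rigidity theorem of independent interest. We construct an open set of deep networks which, once balanced, are the unique minimum-norm implementations of their functions among networks of all widths, up to splitting neurons. This set contains a scaled copy of every network of a given size.

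## 1 Introduction

Comparisons of hidden representations are a standard source of evidence about how neural networks work. The most widely used measure is CKA (Kornblith et al., 2019), often displayed as a *CKA map* of the similarities between all pairs of layers. Such comparisons are informative only if the geometry of a representation is tied to the task that the network solves.

Davari et al. (2023) showed how loose this tie can be. They proved that translating a subset of the representations, even a single point, can destroy linear CKA. They also fine-tuned networks, with little loss of accuracy, until their CKA maps displayed chosen pictures. Both manipulations intervene on the model, and the authors accordingly directed their warning mainly at models whose training procedure is unknown or uncontrolled. They also recommended using several similarity measures together.

This leaves open the case that matters most in practice: *is CKA reliable when training is controlled and succeeds?* Weight decay gives a reason to think so, since it removes unused neurons and fixes the scale of the others. Braun et al. (2025) and Theiss et al. (2026) showed, for linear and one-hidden-layer networks respectively, that minimizing the norm can single out one geometry.

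We answer the question negatively in the worst case over nearby training sets. In Sec. 3, Thm. 1 shows that the outputs and geometry of any network can be forced on all global minimizers of the standard objective, by adding near-duplicates of one example. Cor. 2 shows that predictions and geometry can be chosen independently. Cor. 3 applies this to CKA maps and Cor. 4 to several measures at once. In Sec. 4, Thm. 5 supplies the main tool: an exact description of minimum-norm implementations, at unlimited width, for an open set of deep networks. All proofs are in the Appendix.

## 2 Background on CKA and Related Work

**Networks and weight decay.** A network $\theta$ of depth $L\ge2$ maps $\mathbb R^d$ to $\mathbb R^C$ through
$$h_0(x)=x,\qquad p_l(x)=W_lh_{l-1}(x)+b_l,\qquad h_l(x)=(p_l(x))_+,\qquad F_\theta(x)=p_L(x).$$
The hidden layers are $l=1,\dots,L-1$. All networks that we compare have the same $L$, $d$ and $C$. The *cost* of $\theta$ is $c(\theta)=\sum_l\|W_l\|_F^2$, so biases are not penalized. The objective on a finite training set $\mathcal D$ is
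$$\mathcal L_{\mathcal D,\lambda}(\theta)=\sum_{(x,y)\in\mathcal D}\ell(F_\theta(x),y)+\lambda\,c(\theta).$$
We assume only that $\ell\ge0$, that $\ell(y,y)=0$, and that $\ell(y_k,y)\to0$ implies $y_k\to y$. The squared loss is an example.

**CKA.** For column-centered activation matrices $H,H'$ on the same $n$ inputs,
$$\mathrm{CKA}(H,H')=\frac{\langle HH^\top,H'H'^\top\rangle}{\|HH^\top\|_F\,\|H'H'^\top\|_F}.$$
Other matrices are centered first. CKA depends on a layer only through the pairwise distances between its activation vectors, which we call its *geometry*. The same holds for RBF CKA and for Procrustes distance (Ding et al., 2021; Williams et al., 2021).

**Function and geometry.** Ding et al. (2021) and Nguyen et al. (2022) observed that CKA can be dominated by a few directions or data points. Closest to our work, Braun et al. (2025) and Theiss et al. (2026) dissociate function from geometry using parameter symmetries, and then give conditions under which norm minimization restores a unique geometry. Yamins & Nayebi (2026) prove alignment results for minimal solutions of hard tasks, and show that duplicating neurons can drive CKA to zero. The function-preserving manipulations in these works exploit freedom that norm minimization is meant to remove. Our dissociation takes place at the minimum itself.

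**Minimum-norm networks.** The least cost of a function is well understood for shallow networks (Savarese et al., 2019; Ongie et al., 2020) and linear networks (Dai et al., 2021). For deep ReLU networks there are solutions for special data (Ergen & Pilanci, 2021), large-depth asymptotics, and a lower bound in terms of the singular values of the Jacobian (Jacot, 2023a,b). We start from the equality case of Jacot's bound. Our basic network is built from tight frames, as are the networks of Hasannasab et al. (2020).

**Identifiability and poisoning.** The parameters of a ReLU network can often be recovered from the way its nonlinear boundaries bend one another (Phuong & Lampert, 2020; Rolnick & Kording, 2020; Grillo & Montúfar, 2026). We use this idea in Lemma 7. Identifiability within an architecture does not exclude a cheaper implementation in a wider one, which is our main difficulty. Model-targeted poisoning has convergence guarantees for convex learners (Suya et al., 2021) and criteria for making a target stationary (Lu et al., 2023). We control all global minimizers of a nonconvex problem, uniformly in the width.

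## 3 CKA sensitivity to near-duplicate training examples

Throughout this section $C\ge2$, the set $A\subset\mathbb R^d$ is an affine subspace of codimension at least three, $X\subset A$ is compact, and $\bar x\in A$. The clean training inputs lie in $A$, and $X$ contains the inputs on which the network will be tested or probed. Such a subspace exists if three features are constant, or if there are at most $d-2$ inputs in all. Appending three zero features puts any task in this form.

**Theorem 1.** *Let $g$ be any network with hidden widths at most $w$, and let $\varepsilon>0$. There are $\lambda_0,\eta>0$ and a finite set $\mathcal P$ of examples $(x,y)$ satisfying*
$$\|x-\bar x\|\le\varepsilon,\qquad \|y-F_g(\bar x)\|\le\varepsilon,$$
*with the following property. Take any finite training set $\mathcal D$ with inputs in $A$ and labels given by $F_g$, any $\lambda\in(0,\lambda_0]$, and any architecture whose hidden widths are at least $2w+2$. Then every $\theta$ in this architecture with*
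$$\mathcal L_{\mathcal D\cup\mathcal P,\lambda}(\theta)\le(1+\eta)\inf\mathcal L_{\mathcal D\cup\mathcal P,\lambda}$$
*satisfies, for all $x,x'\in X$ and all hidden layers $l$,*
$$\|F_\theta(x)-F_g(x)\|\le\varepsilon,\tag{1}$$
$$\Big|\,\|h^\theta_l(x)-h^\theta_l(x')\|-\|h^g_l(x)-h^g_l(x')\|\,\Big|\le\varepsilon.\tag{2}$$

The infimum is over the chosen architecture. We call such networks $\theta$ *near-optimal*. They include all global minimizers.

**Corollary 2.** *Let $f$ and $g$ be any two networks, with hidden widths at most $w_f$ and $w_g$. Thm. 1 holds with $F_f$ in place of $F_g$ throughout, with $w=w_f+w_g$, and with (2) unchanged.*

Nothing is assumed about $g$. It may be badly scaled, contain useless neurons, or have been trained on another task. The set $\mathcal P$ is chosen before $\mathcal D$, so it can be an arbitrarily small fraction of the training set. It is also chosen before the width, so a larger model offers no protection. Since the conclusion covers every near-optimal network, successful runs with different seeds and widths all display the prescribed geometry. Since it is uniform on $X$, fresh probe inputs from $X$ display it too.

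The results also apply to the distillation loss, the KL divergence between softmax outputs, when $C\ge3$. Centering the logits changes neither this loss nor the hidden layers, and cannot increase the cost. One can therefore work in the $(C-1)$-dimensional space of centered logits.

**Prescribing the CKA map.** Let $H_l$ be the activation matrix of layer $l$ of $\theta$ on probe inputs $x_1,\dots,x_n\in X$.

**Corollary 3.** *Let $f$ be any network, let the probes be affinely independent, and let $Z_1,\dots,Z_{L-1}$ be any matrices with $n$ rows, none having all its rows equal. For every $\varepsilon>0$, the network $g$ and the accuracy in Cor. 2 can be chosen so that every near-optimal network is within $\varepsilon$ of $F_f$ on $X$ and satisfies*
$$\mathrm{CKA}(H_l,Z_l)\ge1-\varepsilon,\qquad|\mathrm{CKA}(H_l,H_m)-\mathrm{CKA}(Z_l,Z_m)|\le\varepsilon$$
*for all hidden layers $l,m$. If the probes are merely distinct, this holds for $l,m\ge2$.*

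Thus any picture that is the CKA map of some representations of $n$ points can be obtained with no CKA term in the objective. Taking $Z_l$ to be the activations of $f$ with a subset translated places the transformations of Davari et al. at the global optimum. For $n\ge3$, two choices of targets with orthogonal centered columns give two training sets with the same clean part, whose optimal networks predict alike but have CKA near zero at every layer. Conversely, using one $g$ with two unrelated functions gives CKA near one at every layer.

**Nonlinear CKA and multiple measures.** Because we control the whole geometry, adding further geometric measures does not expose the manipulation.

**Corollary 4.** *Let $s_1,\dots,s_k$ be similarity measures that are functions of the two distance matrices, continuous at all pairs $(Z_l,Z_m)$. In Cor. 3 one can also require that $s_i(H_l,H_m)$ and $s_i(H_l,Z_m)$ be within $\varepsilon$ of $s_i(Z_l,Z_m)$, for every $i$ and all the layers concerned.*

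This covers Procrustes distance, RBF CKA with a fixed or positive median bandwidth, and nearest-neighbor overlap in the absence of ties. Unregularized CCA is discontinuous where the rank changes and is not covered in general.

## 4 Optimal networks at unlimited width

Multiplying the incoming weights and bias of a hidden neuron by a positive number, and dividing its outgoing weights by that number, is a *rescaling*. A network is *balanced* if no combination of rescalings lowers its cost.

To *split* a neuron is to replace it by copies whose incoming weights, bias and outgoing weights are multiplied by numbers $a_i\ge0$ with $\sum a_i^2=1$. We also allow adding disconnected neurons. Splitting preserves function, cost and geometry.

We call $\theta$ *rigid on $B$* if every network of any widths, finite or infinite, that agrees with $F_\theta$ on $B$ and has cost at most $c(\theta)$ is a splitting of $\theta$.

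**Theorem 5.** *For all $d,C,L,q\ge2$ there are a network $N$ with hidden widths $2q$ and an open ball $B\subset\mathbb R^d$ such that every balanced network sufficiently close to $N$ is rigid on $B$.*

**The scaffold.** We call $N$ the scaffold. Its weight matrices have rank two, and it depends on two input coordinates. In their plane there is a polygon on which all neurons are active, with one edge for each neuron. The Jacobian inside the polygon accounts for the entire cost of $N$. The jumps across the edges then force any competitor to spend that cost on copies of the neurons of $N$, each in its correct layer.

Networks near $N$ typically have weights of full rank, and the Jacobian bound is no longer tight for them. A wider competitor might therefore save cost by using many small neurons. Most of the proof is a second-order argument that excludes this, uniformly in the width.

**Placing a network on the scaffold.** The neurons of $N$ come in opposite pairs, and its weights annihilate activity that is equal within each pair. We place a copy of $g$, with weights multiplied by a small $\delta$, on these unused directions. The scaffold reads two input directions along which the data are constant, and the third constant direction supplies the biases of $g$. On the data, only the copy of $g$ is visible. In parameter space, it is a small perturbation of $N$, so Thm. 5 applies. Finally, the homogeneity of ReLU lets us undo the factor $\delta$ and shrink $B$ to a tiny ball near $\bar x$, where we choose $\mathcal P$.

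## 5 Discussion and Conclusion

Global optimality under weight decay does not by itself tie the geometry of a network to its behaviour on the data. In our setting every geometry is compatible with every function, and the choice between geometries can rest on examples arbitrarily close to a single training point. This is consistent with earlier uniqueness results. The optimal geometry in our construction is unique, but it is determined by a part of input space that an evaluation on the data never visits.

The results have limits. They concern fully connected networks with unpenalized biases, real-valued labels, at least two outputs and three constant input directions. We do not know whether the last two conditions can be removed. The size of $\mathcal P$ and the constants $\lambda_0,\eta$ come from compactness, and we give no bounds on them. We do not show that gradient descent reaches a near-optimal network. Finally, the added labels vary steeply within their small ball, so the optimal networks have large weights. An audit of weights or of gradients transverse to the data could notice this, although the geometry of the activations on the data would not reveal it.

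## Appendix A: Proofs

The norm of a matrix or operator is its Hilbert–Schmidt norm. We write $j\in l$ when neuron $j$ of a finite network lies in hidden layer $l$, and $p_j$ for its preactivation. Indicator functions act by multiplication.

### A.1 Wide networks and their limits

A *wide network* has hidden spaces $L^2(\Omega_l)$ over $\sigma$-finite measure spaces, Hilbert–Schmidt weights, and square-integrable biases. Finite networks are a special case. The points $\omega\in\Omega_l$ are neurons, and $W_l$ has rows $w_l(\omega)$ with $(W_lh)(\omega)=\langle w_l(\omega),h\rangle$. All $p_l$ and $h_l$ are Lipschitz in $x$, with a constant $\kappa$ bounded in terms of the cost.

**Splittings.** A wide network $\theta'$ is a *splitting* of a finite network $\theta$ if $F_{\theta'}=F_\theta$ and, for each hidden layer $l$, there are disjointly supported unit vectors $\xi_j\ge0$, $j\in l$, such that
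$$W'_l=E_lW_lE_{l-1}^\top\quad(1\le l\le L),\qquad p'_l(x)=\xi_j\,p_j(x)\ \text{ on }\operatorname{supp}\xi_j.\tag{3}$$
Here $E_l$ is the isometry with columns $\xi_j$, and $E_0,E_L$ are identities. By induction on $l$, a splitting satisfies
$$h'_l(x)-h'_l(x')=E_l\big(h_l(x)-h_l(x')\big),$$
so it has the geometry of $\theta$. The same induction shows that, given the identity for the weights, it suffices to check the identity for each $j$, and the equality of outputs, at one input each.

**Truncation.** Fix a ball with center $x_0$ and radius $R$. On it, $p_l(x,\omega)$ differs from $p_l(x_0,\omega)$ by at most $\rho(\omega)=\kappa R\|w_l(\omega)\|$. Adjust the biases, layer by layer, so that each hidden value $p_l(x_0,\omega)$ is clipped to $[-\rho(\omega),\rho(\omega)]$ and $F(x_0)$ is unchanged. An altered neuron has the same weak sign throughout the ball, before and after. So the weights are unchanged, and on the ball so are $F$ and the differences $h_l(x)-h_l(x')$. The new biases are bounded in terms of the cost, the ball and $\|F(x_0)\|$.

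**Limits.** Limits of networks are taken along a fixed free ultrafilter. We use the fact that an ultraproduct of $L^2$ spaces is isometric, as a Banach lattice, to an $L^2$ space (Dacunha-Castelle & Krivine, 1972; Heinrich, 1980). Bounded sequences of vectors and operators thus have limits, which respect inner products, compositions, adjoints and positive parts.

Testing on finite orthonormal families gives $\|\lim W^{(k)}\|\le\lim\|W^{(k)}\|$. In each layer we restrict to a $\sigma$-finite set carrying the limit bias and the separable ranges of $W_l$ and $W_{l+1}^\top$. A limit of indicators is a projection $D$ with $0\le Dh\le h$ for $h\ge0$, so it is again an indicator.

Consequently, networks with bounded costs and biases have a limit wide network. Its cost is at most the limit of the costs, and $p_l(x)=\lim p_l^{(k)}(x_k)$ whenever $x_k\to x$.

**Gates.** A *gate* of $\theta'$ at $x$ is a sequence $D=(D_l)$ of indicators with $D_lp'_l(x)=(p'_l(x))_+$. Put
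$$\Gamma_l(D)=W'_lD_{l-1}W'_{l-1}\cdots D_1W'_1 .$$

**Lemma 6.** *Suppose that a wide network $\theta'$ computes a piecewise affine function $F$ on an open set.*

*(a) At almost every point of the set there is a gate $D$ for which $\Gamma_L(D)$ is the Jacobian of $F$.*

*(b) Suppose that $F$ is affine on each side of a hyperplane with unit normal $\nu$, with Jacobian $J^\pm$ on the side of $\pm\nu$. At almost every point $x$ of the hyperplane in the set, there are gates $D^\pm$ with $\Gamma_L(D^\pm)=J^\pm$. On $T_l=\{D_l^+=1,\ D_l^-=0\}$ we have $p'_l(x)=0$, and $1_{T_l}\Gamma_l(D^+)=\gamma\nu^\top$ for some $\gamma\ge0$.*

*Proof.* By induction and dominated convergence, one-sided directional derivatives exist in every layer. The derivative $\partial_vh'_l$ equals $\partial_vp'_l$, $(\partial_vp'_l)_+$ or $0$ where $p'_l$ is positive, zero or negative, respectively.

A Lipschitz function has zero derivative almost everywhere on its zero set. By Fubini's theorem, for almost every $x$ the coordinate derivatives of $p'_l$ vanish at almost every neuron with $p'_l(x)=0$. The gate $1_{\{p'_l(x)>0\}}$ then proves (a).

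For (b), apply this argument within the hyperplane, to a basis of tangent vectors. Let $D_l^\pm$ indicate the neurons with $p'_l(x)>0$, together with those with $p'_l(x)=0$ and $\partial_{\pm\nu}p'_l(x)>0$. Inductively, $\Gamma_l(D^\pm)v=\partial_vp'_l(x)$ for $v$ in the tangent basis and for $v=\pm\nu$. Hence $\Gamma_L(D^\pm)=J^\pm$. On $T_l$ the preactivation and its tangential derivatives vanish, and its derivative along $\nu$ is positive. ∎

### A.2 The scaffold

Let $\Lambda=\operatorname{diag}(2,1)$. Let $U_0\in\mathbb R^{d\times2}$ and $U_L\in\mathbb R^{C\times2}$ have the first two coordinate vectors as columns. For a hidden layer $l$, let $U_l$ have rows
$$q^{-1/2}\big(\cos(\phi_l+\pi i/q),\ \sin(\phi_l+\pi i/q)\big),\qquad i=1,\dots,2q.$$
Then $U_l^\top U_l=I$, and rows $i$ and $i+q$ are opposite. Write $u_j$ for the row of neuron $j\in l$, and put $n_j=\Lambda^lu_j$. Choose the angles $\phi_l$ successively so that no $n_j$ lies on a coordinate axis and no two vectors $n_j$ from different layers are parallel. All the $n_j$ then lie on distinct rays. The weights of $N$ are
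$$W_l^N=U_l\Lambda U_{l-1}^\top,\qquad\text{so that}\quad c(N)=5L.$$
The network depends only on $z=U_0^\top x$.

A *pattern* $\sigma$ declares each hidden neuron on or off. Replacing the ReLUs by the corresponding diagonal matrices $\bar D_l^\sigma$ gives affine preactivations $p_j^\sigma$ and, for arbitrary weights $W$, the Jacobian
$$J_\sigma(W)=W_L\bar D^\sigma_{L-1}\cdots\bar D_1^\sigma W_1.$$

Start with biases for which the all-on pattern has preactivations $n_j\cdot z+\|n_j\|$. Then:

- **(N1)** For each $j$ there is an input $x_j$ at which $p_j=0$ and all other hidden preactivations are positive.
- **(N2)** The preactivations of two opposite neurons have a constant positive sum.

For (N1), take $z=-n_j/\|n_j\|$. Both properties survive small changes of the biases. We make such a change so that also:

- **(N3)** For every $\sigma$ and $z$, the functions $p_j^\sigma$ that vanish at $z$ have linearly independent gradients.

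This is the usual genericity argument (cf. Hanin & Rolnick, 2019). If $\sum_j a_j\nabla p^\sigma_j=0$ with $a\ne0$, then $\sum_j a_jp_j^\sigma$ is a linear function of the biases alone. It is nonzero, as one sees from the bias of a neuron in the highest layer with $a_j\neq0$. So it suffices to avoid one hyperplane for each pattern and each dependent set of neurons. This completes the definition of $N$.

Call $\sigma$ *open* if it is the sign pattern of $N$ at an input $x_\sigma$ where no hidden preactivation vanishes. Fix one such input for each open pattern.

**Lemma 7.** *There is a constant $K$ such that, for all weights $W,\bar W$ near $W^N$, some rescaling $W^{\rm r}$ of $W$ satisfies*
$$\|W^{\rm r}-\bar W\|\le K\max_{\sigma\text{ open}}\|J_\sigma(W)-J_\sigma(\bar W)\|.$$

*Proof.* **The zero sets.** In $N$, put $z_l=U_l^\top h_l$. Then $z_l=\Phi_l(\Lambda z_{l-1})$, where $\Phi_l(y)=U_l^\top(U_ly+b_l)_+$. By (N2), at least one neuron of each pair is active, so the derivative $U_l^\top\bar D_lU_l$ of $\Phi_l$ lies between $I/2$ and $I$. Hence $\Phi_l$ is strongly monotone and is a piecewise affine homeomorphism of the plane. Pairing opposite rows also shows that $\Phi_l(y)-y/2$ is bounded.

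Each $\mathcal Z_j=\{z:p_j=0\}$ is therefore a polygonal curve homeomorphic to a line. By (N3), no point lies on three of these curves and only finitely many lie on two.

If $i\in l-1$ and $j\in l$, then $\mathcal Z_i$ meets $\mathcal Z_j$. Indeed, in the coordinate $y=\Lambda z_{l-2}$ the curve $\mathcal Z_i$ is a line perpendicular to $u_i$, while $p_j=\frac12\Lambda u_j\cdot y+O(1)$. Since $n_j$ is not parallel to $n_i$, the vector $\Lambda u_j$ is not parallel to $u_i$. So $p_j$ takes both signs on that line. By (N3), $\mathcal Z_j$ crosses from one side of $\mathcal Z_i$ to the other at each meeting point.

**The kernel of the derivative.** Let $\dot W$ be a direction at $W^N$ along which all open $J_\sigma$ have derivative zero. We show that $\dot W$ is an infinitesimal rescaling.

At a point of $\mathcal Z_j$ on no other curve, two open patterns meet that differ only at $j$. Their Jacobians differ by $av^\top$, where $v$ is the gradient of $p_j$ and $a$ is the derivative of the output with respect to the activation of $j$. Both are polynomials in the weights. At $N$ we have $v\neq0$ by (N3), and $a\ne0$ because all $U_l^\top\bar D_lU_l$ are invertible. Thus $\dot av^\top+a\dot v^\top=0$ forces $\dot v$ to be a multiple of $v$.

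Suppose inductively that $\dot W_1=\dots=\dot W_{l-1}=0$, and let $w_j$ be the incoming row of $j\in l$. We claim that $\dot w_j$ is a multiple of $w_j$. For $l=1$ this is what we just proved. For $l\ge2$, the derivative of $x\mapsto\Lambda z_{l-2}$ is surjective, so along $\mathcal Z_j$ we get
$$U_{l-1}^\top\bar D_{l-1}\dot w_j=s\,U_{l-1}^\top\bar D_{l-1}w_j,$$
with a scalar $s$ depending only on $\bar D_{l-1}$. This pattern changes only when $\mathcal Z_j$ crosses some $\mathcal Z_i$ with $i\in l-1$. Let $v_0=U_{l-1}^\top\bar D_{l-1}w_j$ and $s$ be the values on the side where $i$ is off, and let $s'$ be the scalar on the other side. Then
$$s\,v_0+\dot W_{ji}u_i=s'(v_0+W_{ji}u_i).$$
By (N3), $v_0$ and $u_i$ are independent. Hence $s=s'$ and $\dot W_{ji}=sW_{ji}$. Since $\mathcal Z_j$ is connected and crosses every such $\mathcal Z_i$, the claim follows.

Subtracting an infinitesimal rescaling of layer $l$ now gives $\dot W_l=0$, and the induction continues. At the end only $\dot W_L$ remains. The jumps across $\mathcal Z_j$ for $j\in L-1$ show that each of its columns vanishes.

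**Conclusion.** The weights whose hidden incoming rows have the same norms as in $N$ form a manifold near $W^N$. Its tangent space contains no nonzero infinitesimal rescaling, as one checks layer by layer. So $(J_\sigma)_{\sigma\text{ open}}$ is an immersion on this manifold, and is bi-Lipschitz near $W^N$. Move $W$ and $\bar W$ onto the manifold by rescalings near the identity, apply this bound, and undo the rescaling of $\bar W$. ∎

**Balancing.** In logarithmic scale factors $s_j$, with $s_j=0$ for inputs and outputs, the cost is $\sum W_{ji}^2e^{2(s_j-s_i)}$. Its Hessian is positive definite whenever all hidden incoming rows are nonzero. The scaffold is balanced, since neuron $j$ has incoming and outgoing norm $\|\Lambda u_j\|$. By strict convexity and the implicit function theorem, each network near $N$ has a unique balanced rescaling, whose factors tend to $1$ as the network tends to $N$.

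**Notation for $2\times2$ matrices.** Put
$$[J]=\Lambda^{-L}U_L^\top JU_0,\qquad \Xi^{(l)}=\Lambda^{-l}\Xi\Lambda^l,\qquad M_{lj}=\frac{\Lambda^{-2l}n_jn_j^\top}{\|\Lambda^{-l}n_j\|^2},$$
where $j$ is any hidden neuron and $l$ is any hidden layer. Direct calculation gives
$$\Lambda^{-L}\,(\Lambda\Xi_{L-1}\Lambda\cdots\Lambda\Xi_1\Lambda)=\Xi_{L-1}^{(L-1)}\cdots\Xi_1^{(1)},\tag{4}$$
$$\operatorname{tr}M_{lj}=\operatorname{tr}(M_{lj}M_{mj})=1,\qquad Y\Lambda^l=\gamma n_j^\top\ \Longrightarrow\ (Y^\top Y)^{(l)}=\|Y\|^2M_{lj}.\tag{5}$$
In particular $(u_ju_j^\top)^{(m)}=M_{mj}/q$ for $j\in m$, and so $\sum_{j\in m}M_{mj}=qI$.

### A.3 Rigidity of the scaffold

We use a finite set of *tests* $s$, each consisting of a point $x_s$ and a pattern $\bar D^s$. Each open pattern $\sigma$ is a test, at $x_\sigma$. Each hidden neuron $j$ gives two tests at $x_j$: the test $j+$ has all neurons on, and $j-$ has only $j$ off. Write $J_s$ for the corresponding Jacobians and $J_+(W)=W_L\cdots W_1$. Let $B$ be an open ball containing all the $x_s$.

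Let $\theta$ be near $N$, with weights $W$, and let $\theta'$ agree with it on $B$. Near $x_j$, the preactivation $p_j$ of $\theta$ is affine, with unit gradient $\nu_j$, and all the others are positive. Lemma 6 gives test points for $\theta$, with the point for $j\pm$ lying on $\{p_j=0\}$, and gates $D^s$ of $\theta'$ at these points such that
$$\Gamma_L(D^s)=J_s(W),\qquad 1_{T_{lj}}\Gamma_l(D^{j+})=\gamma\,\nu_j^\top\ \text{ for some }\gamma\ge0.\tag{6}$$
Here $T_{lj}=\{D_l^{j+}=1,\ D_l^{j-}=0\}$, and $p'_l$ vanishes on $T_{lj}$ at the test point for $j\pm$. We call these data a *gate system*. Its points can be chosen to tend to the $x_s$ as $\theta\to N$, and its properties pass to limits. For $N$ itself, $\nu_j=U_0n_j/\|n_j\|$.

**Lemma 8.** *Suppose that $\theta'$ agrees with $N$ on $B$, has cost at most $5L$, and is given a gate system for $N$. Then $\theta'$ is a splitting of $N$, with $\xi_j$ supported in $T_{mj}$ for $j\in m$.*

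*Proof.* **The weights.** Let $\alpha_l\ge\beta_l$ be the two largest singular values of $W'_l$. The matrix $\Gamma_L(D^{j+})=U_L\Lambda^LU_0^\top$ has singular values $2^L$ and $1$. Submultiplicativity of the operator norm, applied also to second exterior powers, gives $\prod\alpha_l\ge2^L$ and $\prod\alpha_l\beta_l\ge2^L$. Since $a^2\ge1+2\log a$,
$$c(\theta')\ge\sum_l(\alpha_l^2+\beta_l^2)\ge5L+6\sum_l\log\frac{\alpha_l}2+2\sum_l\log\frac{\alpha_l\beta_l}2\ge5L.$$
Equality holds throughout, so the nonzero singular values of each $W_l'$ are exactly $2$ and $1$.

Starting from $v_0=e_1$ and $v_0'=e_2$, put $v_l=D_l^{j+}W'_lv_{l-1}$ and $v'_l=D_l^{j+}W'_lv'_{l-1}$, with $D_L^{j+}=I$. Since $\|v_L\|=2^L$, each $v_{l-1}$ is a top right singular vector of $W'_l$, and the gate fixes $W'_lv_{l-1}$. It follows inductively that $v'_l\perp v_l$, and hence that
$$\|v'_l\|\le\|W'_lv'_{l-1}\|\le\|v'_{l-1}\|.$$
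These are equalities because $\|v'_L\|=1$. Thus $V_l=(2^{-l}v_l,\ v_l')$ is an isometry with
$$W'_l=V_l\Lambda V_{l-1}^\top,\qquad D_l^{j+}V_l=V_l,\qquad V_0=U_0,\qquad V_L=U_L.$$
It does not depend on $j$, since $V_l=W'_l\cdots W'_1U_0\Lambda^{-l}$.

**The neurons.** By (6), the rows of $V_l\Lambda^l$ on $T_{lj}$ are nonnegative multiples of $n_j$. Put $\mu_{lj}=\|1_{T_{lj}}V_l\|^2$. This is at most $1$, since $1_{T_{lj}}V_l$ is a contraction of rank at most one. The $n_j$ lie on distinct rays, so
$$\sum_j\mu_{lj}\le\|V_l\|^2=2.$$
For $j\in m$, equations (4)–(6) for the test $j-$ give
$$(I-\mu_{L-1,j}M_{L-1,j})\cdots(I-\mu_{1j}M_{1j})=I-M_{mj}/q.$$
Taking determinants, $\prod_l(1-\mu_{lj})=1-1/q$. Hence $\sum_l\mu_{lj}\ge1/q$, with equality only if exactly one term is nonzero.

There are $2q(L-1)$ neurons $j$, and the sum of all $\mu_{lj}$ is at most $2(L-1)$. So equality holds for every $j$ and every layer. For the one layer $l$ with $\mu_{lj}\ne0$ we obtain $M_{lj}=M_{mj}$. This forces $l=m$, because both coordinates of $n_j$ are nonzero.

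Consequently $V_m=\sum_{j\in m}\xi_ju_j^\top$, for disjointly supported unit vectors $\xi_j\ge0$ carried by $T_{mj}$. This gives the first identity in (3). The second holds at the test point for $j\pm$, where both sides vanish. ∎

### A.4 Proof of Theorem 5

Suppose that the theorem fails for $N$ and $B$. Then there are balanced networks $\theta_k\to N$ and wide networks $\theta'_k$ that agree with them on $B$, cost no more, and are not splittings of them.

Truncate $\theta_k'$ on $B$. It is still not a splitting. Indeed, for large $k$ every neuron of $\theta_k$ takes both signs on $B$, so the supports in (3) could contain no altered neuron, and the original network would be a splitting too.

Choose gate systems whose points tend to the $x_s$. We drop the index $k$, write $W$ for the weights of $\theta_k$, and write $x'_s$ for its test points. Limits and the symbols $O,o$ refer to the ultrafilter.

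**Step 1: extracting a copy of the architecture.** For $j\in m$, define the *cluster*
$$I_j=\{\omega\in\Omega_m:\ D_m^s(\omega)=\bar D_m^s(j)\text{ for every test }s\}.$$
The clusters are disjoint, and $I_j\subset T_{mj}$. Let $\xi_j\ge0$ be the normalization of $1_{I_j}\Gamma_m(D^{j+})\nu_j$.

To see that this vector is nonzero, apply Lemma 8 to the limit network, obtaining vectors $\xi_j^\infty$. On the support of $\xi_j^\infty$, the limit gates agree with those of $j$ at the tests $j\pm$. They agree at all other tests by (3), since there $p_j^N(x_s)\neq0$. So this support lies in the limit of $I_j$, and
$$1_{I_j}\Gamma_m(D^{j+})\nu_j\to\|n_j\|\,\xi_j^\infty.$$
In particular $\xi_j\to\xi_j^\infty$.

Let $E_l$ have columns $\xi_j$, with $E_0,E_L$ identities. Put
$$\bar W_l=E_l^\top W_l'E_{l-1},\qquad t=c(\theta')-\|\bar W\|^2\ge0.$$
Since the limit is a splitting of $N$ and $c(\theta')\le c(\theta)\to5L$,
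$$\bar W\to W^N,\qquad t\to0,\qquad E_l^\top\big(h'_l(x'_s)-h'_l(x'_{s'})\big)\to h^N_l(x_s)-h^N_l(x_{s'}).\tag{7}$$

**Step 2: the remainder acts at second order.** Let $\Pi_l=I-E_lE_l^\top$, and for hidden $l$ put
$$P_l=\Pi_lW'_lE_{l-1},\qquad Q_l=\Pi_lW_{l+1}'^\top E_{l+1},\qquad R_l=\Pi_lW'_l\Pi_{l-1}.$$
Then $t=\sum_l(\|P_l\|^2+\|Q_l\|^2+\|R_l\|^2)$. By the definition of the clusters, $D_l^sE_l=E_l\bar D_l^s$, so the gates commute with $\Pi_l$.

Insert $I=E_lE_l^\top+\Pi_l$ at each hidden layer of $\Gamma_L(D^s)=J_s(W)$. A term with two or more projections $\Pi_l$ contains at least three factors of norm $O(\sqrt t)$. Hence $\Delta_s:=J_s(W)-J_s(\bar W)$ satisfies
$$\Delta_s=\sum_l(\bar W_L\cdots\bar W_{l+2}\bar D^s_{l+1})\,Q_l^\top D_l^sP_l\,(\bar D^s_{l-1}\bar W_{l-1}\cdots\bar W_1)+O(t^{3/2}),\tag{8}$$
where the products include the intermediate patterns and empty products are identities.

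In particular $\Delta_s=O(t)$. By Lemma 7, some rescaling $W^{\rm r}$ of $W$ satisfies $\|W^{\rm r}-\bar W\|=O(t)$.

If $t=0$, then $\bar W$ is a rescaling of $W$ of no greater cost, so $\bar W=W$ because $\theta$ is balanced. The first identity in (3) follows. The second holds at $x'_{j+}$, where both sides vanish, so $\theta'$ is a splitting. Therefore $t>0$. From now on, $\approx$ denotes equality up to an error of norm $o(\sqrt t)$.

**Step 3: the remainder is aligned with the scaffold.** Define
$$\varphi(J)=2\operatorname{tr}(\Lambda^2[J]),\qquad\Psi(W)=\|W\|^2-\varphi(J_+(W)).$$
The gradient of $\Psi$ with respect to $W_l$ at $W^N$ is
$$2W_l^N-2U_l\Lambda^{L-l}\Lambda^{2-L}\Lambda^{l-1}U_{l-1}^\top=0.$$
Thus $\Psi(\bar W)=\Psi(W^{\rm r})+o(t)$. Also $\Psi(W^{\rm r})\ge\Psi(W)$, because $W$ is balanced and rescaling preserves $J_+$. Together with $\|\bar W\|^2+t\le\|W\|^2$, this gives
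$$t\le\varphi(\Delta_{j+})+o(t)\qquad\text{for every }j.$$

Put $Y_l=P_lU_{l-1}\Lambda^{-1}$. Replacing $\bar W$ by $W^N$ in (8) changes the sum by $o(t)$, so
$$\varphi(\Delta_{j+})=2\sum_l\langle Q_lU_{l+1},\,D_l^{j+}Y_l\Lambda\rangle+o(t).$$
Subtracting this from $t$ and completing squares yields
$$\sum_l\Big(\|R_l\|^2+\|P_l-Y_l\Lambda U_{l-1}^\top\|^2+\|Q_l-D_l^{j+}Y_l\Lambda U_{l+1}^\top\|^2+\|(1-D_l^{j+})Y_l\Lambda\|^2\Big)=o(t).$$
Consequently, for all $l$ and $j$,
$$R_l\approx0,\qquad P_l\approx Y_l\Lambda U_{l-1}^\top,\qquad Q_l\approx Y_l\Lambda U_{l+1}^\top,\qquad D_l^{j+}Y_l\approx Y_l.\tag{9}$$
With $\mu_l=\|Y_l\|^2$, it follows that
$$t=2\sum_l\|Y_l\Lambda\|^2+o(t)\le8\sum_l\mu_l+o(t).\tag{10}$$
We will reach a contradiction by proving $\sum_l\mu_l=o(t)$.

**Step 4: the part that switches at an edge.** Let $T^\circ_{lj}$ be $T_{lj}$, with $I_j$ removed if $j\in l$. It meets no cluster, so $1_{T_{lj}^\circ}\Pi_l=1_{T_{lj}^\circ}$. For $j\in m$, the operator $1_{I_j}\Gamma_m(D^{j+})$ is a multiple of $\xi_j\nu_j^\top$ and is annihilated by $\Pi_m$. The expansion used in Step 2 gives
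$$\Pi_l\Gamma_l(D^{j+})U_0\approx Y_l\Lambda^l.$$
Multiply by $1_{T_{lj}}$, which commutes with $\Pi_l$. Using (6) and $\nu_j\to U_0n_j/\|n_j\|$, we get
$$1_{T_{lj}}Y_l\Lambda^l\approx\gamma_{lj}n_j^\top,\tag{11}$$
where $\gamma_{lj}\ge0$ is supported in $T_{lj}^\circ$ and has norm $O(\sqrt t)$.

Now put $\mu_{lj}=\|1_{T_{lj}}Y_l\|^2$. For $i\ne j$, the vectors $n_i,n_j$ lie on distinct rays, so $\|an_i-bn_j\|$ is at least a positive constant times $a+b$ for $a,b\ge0$. By (11), $Y_l\approx0$ on $T_{li}\cap T_{lj}$. Therefore
$$\sum_j\mu_{lj}\le\mu_l+o(t).\tag{12}$$

We claim also that
$$\mu_{mj}=o(t)\qquad\text{for }j\in m.\tag{13}$$
On $T^\circ=T^\circ_{mj}$, equations (9) and (11) give
$$1_{T^\circ}W'_m=1_{T^\circ}(P_mE_{m-1}^\top+R_m)\approx\gamma_{mj}\,u_j^\top\Lambda U_{m-1}^\top E_{m-1}^\top.$$
Apply this to $h'_{m-1}(x'_s)-h'_{m-1}(x'_{j+})$. Since $p'_m(x'_{j+})=0$ on $T^\circ$ and $p_j^N(x_j)=0$, equation (7) yields
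$$1_{T^\circ}\,p'_m(x'_s)\approx\gamma_{mj}\,p_j^N(x_s).$$
For $s\ne j\pm$, the number $p_j^N(x_s)$ is fixed and nonzero. At a neuron whose gate for $s$ differs from that of $j$, the two sides therefore differ by at least $\gamma_{mj}|p_j^N(x_s)|$. So $\gamma_{mj}\approx0$ on the set of such neurons.

Every neuron of $T^\circ$ belongs to one of these finitely many sets, because it agrees with $j$ at $j\pm$ but lies outside $I_j$. Hence $\gamma_{mj}\approx0$, which proves (13).

**Step 5: counting.** For every hidden layer $m$ and all weights,
$$\sum_{j\in m}(J_+-J_{j-})=J_+,$$
since every path passes through exactly one neuron of layer $m$. Write $\Delta_+$ for the common value of the $\Delta_{j+}$. Applying the identity to $W$ and to $\bar W$ gives
$$\sum_{j\in m}(\Delta_+-\Delta_{j-})=\Delta_+.\tag{14}$$

We evaluate both sides. By (8), (9) and (4), $[\Delta_s]$ is, up to $o(t)$, a sum over $l$ of products $\Xi_{L-1}^{(L-1)}\cdots\Xi_1^{(1)}$. In the $l$-th product, $\Xi_l=Y_l^\top D_l^sY_l$, and every other layer $l'$ contributes $\Xi_{l'}=U_{l'}^\top\bar D^s_{l'}U_{l'}$.

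Let $G_l=(Y_l^\top Y_l)^{(l)}$, whose trace is $\mu_l$. Then
$$\operatorname{tr}[\Delta_+]=\sum_l\mu_l+o(t).$$
By (9), (11) and (5), $(Y_l^\top D_l^{j-}Y_l)^{(l)}=G_l-\mu_{lj}M_{lj}+o(t)$. So for $j\in m$,
$$\operatorname{tr}[\Delta_{j-}]=\mu_m-\mu_{mj}+\sum_{l\ne m}\operatorname{tr}\big((G_l-\mu_{lj}M_{lj})(I-M_{mj}/q)\big)+o(t).$$
Using (5) and (13),
$$\operatorname{tr}[\Delta_+-\Delta_{j-}]=\sum_{l\neq m}\Big(\tfrac1q\operatorname{tr}(G_lM_{mj})+\big(1-\tfrac1q\big)\mu_{lj}\Big)+o(t).$$
Sum over $j\in m$ and use $\sum_{j\in m}M_{mj}=qI$. Equation (14) becomes
$$\mu_m=\big(1-\tfrac1q\big)\sum_{j\in m}\sum_{l\ne m}\mu_{lj}+o(t).$$
Finally, sum over $m$ and apply (12):
$$\sum_m\mu_m\le\big(1-\tfrac1q\big)\sum_l\mu_l+o(t).$$
Thus $\sum_l\mu_l=o(t)$, contradicting (10) and $t>0$. ∎

### A.5 Proof of Theorem 1

Rigid motions of the input space preserve costs. After enlarging $A$ if necessary, we may assume that $\bar x=0$ and that $A$ is the subspace where the first three coordinates vanish. Pad the hidden layers of $g$ with zero neurons to width $w$. Take $N$ and $B$ from Thm. 5 with $q=w+1$, and put $\tau=\varepsilon/2$.

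**Embedding $g$.** Absorb the biases of $g$ into matrices $\hat W_l$ satisfying
$$\hat W_1(x+\tau e_3)=(p_1^g(x),1)\quad(x\in A),$$
$$\hat W_l(h,1)=(W_l^gh+b_l^g,\,1)\quad(1<l<L),\qquad\hat W_L(h,1)=W^g_Lh+b_L^g-F_g(0).$$
For hidden $l$, let $S_lv=(v,v)/\sqrt2\in\mathbb R^{2q}$, and let $S_0,S_L$ be identities. Each hidden $S_l$ is an isometry that commutes with ReLU and satisfies $U_l^\top S_l=0$. Put $\chi_0=e_3/\tau$ and $\chi_l=S_le_q$.

For $\delta>0$ let $r=\delta^{L+1}$. Define $\theta_\delta$ to have the biases $b_l^N$ of the scaffold and the weights
$$W_l=W_l^N+\delta\,S_l\hat W_lS_{l-1}^\top-r\delta^{1-l}\,b_l^N\chi_{l-1}^\top .$$
For $x\in A$ and $\tilde x=(x+\tau e_3)/r$, induction on $l$ gives
$$h_l(\tilde x)=\frac{\delta^l}r\,S_l\big(h_l^g(x),1\big),\qquad F_{\theta_\delta}(\tilde x)=\frac{\delta^L}r\big(F_g(x)-F_g(0)\big).\tag{15}$$
Indeed, the first term of $W_l$ annihilates $h_{l-1}(\tilde x)$. The second applies a layer of $g$. The third cancels the bias, because $\chi_{l-1}^\top h_{l-1}(\tilde x)=\delta^{l-1}/r$.

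As $\delta\to0$ we have $\theta_\delta\to N$. Its balanced rescaling therefore has factors tending to $1$, and by Thm. 5 it is rigid on $B$ for small $\delta$.

**Changing scale.** To any wide network with activations $h_l$ and output $F$, associate the network with activations and output
$$x\mapsto r\delta^{-l}\,h_l\Big(\frac{x+\tau e_3}r\Big),\qquad x\mapsto F_g(0)+r\delta^{-L}F\Big(\frac{x+\tau e_3}r\Big).$$
This operation is a bijection that divides all weights by $\delta$ and preserves splittings. Let $\theta^*$ be the image of the balanced rescaling of $\theta_\delta$. It is rigid on $B^*=rB-\tau e_3$.

By (15), $F_{\theta^*}=F_g$ on all of $A$. There its activations are $S_l(h^g_l,1)$, multiplied by diagonal matrices tending to the identity. On $B^*$ its output is $F_g(0)+O(\delta)$. Fix $\delta$ so small that:

- $\theta^*$ satisfies (2) with $\varepsilon/2$ in place of $\varepsilon$;
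- $\|x\|\le\varepsilon$ and $\|F_{\theta^*}(x)-F_g(0)\|\le\varepsilon$ for all $x\in B^*$.

Write $c^*=c(\theta^*)$.

**Finitely many examples suffice.** Let $a_1,a_2,\dots$ be dense in $B^*$. We claim that for some $k$, every network of any widths with
$$c(\theta)\le c^*+1/k,\qquad\|F_\theta(a_i)-F_{\theta^*}(a_i)\|\le1/k\quad(i\le k)\tag{16}$$
satisfies (1) and (2).

Otherwise choose a counterexample for each $k$. Truncate these networks on a ball containing $X\cup B^*$ and take their limit. It has cost at most $c^*$ and agrees with $\theta^*$ at every $a_i$, hence on $B^*$. It is therefore a splitting of $\theta^*$. So the outputs and hidden distances of the counterexamples converge to those of $\theta^*$ on $X$. The convergence is uniform, because $X$ is compact and the networks are uniformly Lipschitz. This contradicts their choice and proves the claim.

Fix this $k$, and let
$$\mathcal P=\{(a_i,F_{\theta^*}(a_i)):i\le k\}.$$
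By the assumption on $\ell$, there is $\zeta>0$ such that a loss of at most $\zeta$ on any of these examples implies an error of at most $1/k$ there. Set
$$\eta=\frac1{kc^*},\qquad\lambda_0=\frac{\zeta}{(1+\eta)c^*}.$$

Every architecture with hidden widths at least $2q=2w+2$ contains a padded copy of $\theta^*$, which fits $\mathcal D\cup\mathcal P$ exactly. A near-optimal network therefore has objective at most $(1+\eta)\lambda c^*$. Its cost is at most $c^*+1/k$, and for $\lambda\le\lambda_0$ its total loss is at most $\zeta$. Thus it satisfies (16), and hence (1) and (2). ∎

### A.6 Proofs of the corollaries

*Proof of Corollary 2.* We use the familiar device of adding features with zero readout (see Theiss et al., 2026). Run $g$ and $f$ in parallel, with hidden activations $(h_l^g,\alpha h_l^f)$. Read the output from the second block, dividing the final weights of $f$ by $\alpha$. This network computes $F_f$. For small $\alpha>0$, its hidden distances on $X$ are within $\varepsilon/2$ of those of $g$. Apply Thm. 1 to it with accuracy $\varepsilon/2$. ∎

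*Proof of Corollaries 3 and 4.* Choose a linear functional $a$ that separates the probes, and order them so that $a(x_1)<\dots<a(x_n)$. Choose thresholds $t_1<a(x_1)$ and $t_i\in(a(x_{i-1}),a(x_i))$ for $i\ge2$. On the probes, the $n$ features $(a(x)-t_i)_+$ form an invertible triangular matrix. Put these features, multiplied by $\alpha>0$, in the first layer of $g$, and copy them through all its hidden layers.

Add a constant to each $Z_l$ to make its entries positive, which preserves its distances. For $l\ge2$, each column of $Z_l$ is a linear combination of the copied features in layer $l-1$, so one further neuron realizes it. If the probes are affinely independent, affine functions of the input likewise realize the columns of $Z_1$.

As $\alpha\to0$, the distance matrices of these layers of $g$ tend to those of the $Z_l$. By Cor. 2, the distance matrices of every near-optimal network can be made arbitrarily close to them. A centered Gram matrix is a linear function of the squared distances, so CKA is continuous in the distance matrices wherever it is defined. Both corollaries follow by continuity. ∎
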